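# The exact concentration point of the supremum of a class of U-statistics with small kernels

Claude

*Autonomous unpublished manuscript*

**Summary.** We study U-statistics of order $k\ge2$ whose kernels take values in $[0,1]$, have integral at most $\rho$ in each single variable, and form a class with covering numbers at most $D\varepsilon^{-L}$. If $D$ and the sample size $n$ are large enough, then the worst-case concentration point of their supremum as $\rho\to0$ is exactly an extremal number of Frankl and Pach. For $k=2$ and integer $L$ it equals $\lfloor L(L+2)/2\rfloor$. We also prove a tail estimate for every $\rho$, valid above a constant multiple of $1+n^k\rho$. Finally, we find the limiting concentration point when only integrals in several variables are small.

## The problem, its motivation, and earlier methods

**The problem.** Let $\xi_1,\dots,\xi_n$ be i.i.d. with distribution $\mu$ on $(X,\mathcal X)$, and let $2\le k\le n$. Let $\mathcal F$ be a countable class of symmetric measurable kernels $f:X^k\to[0,1]$ such that

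$$\int f(x_1,\dots,x_{k-1},y)\,\mu(dy)\le\rho\qquad\text{for all } f\in\mathcal F \text{ and } x_1,\dots,x_{k-1}\in X. \tag{1}$$

Write $[n]=\{1,\dots,n\}$ and $\xi_I=(\xi_i)_{i\in I}$, and put

$$Z=\sup_{f\in\mathcal F}\ \sum_{I\subset[n],\,|I|=k}f(\xi_I).$$

How large can $Z$ remain when $\rho$ is small, and how fast does its tail decrease above that level? Upper bounds extend to signed kernels by passing to $|f|$.

**Motivation 1.** For $k=1$ Major [13] proved that $P(Z\ge u)\le D\rho^{u/50}$ if $u>41L$, $\rho\le n^{-200}$, and the covering numbers of $\mathcal F$ are at most $D\varepsilon^{-L}$. Thus the number of sample points to which a class of exponent $L$ can be fitted is at most of order $L$. His interest came partly from kernels of several variables. There the terms of the sum share sample points, so one has to ask to which *hypergraphs* on the sample the class can be fitted.

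**Motivation 2.** An indicator satisfying (1) describes a rare coincidence, such as two points being very close in some metric. Then $Z$ is the number of coincidences that can be found in pure noise if the relation is chosen after seeing the data.

Two lines of earlier work are relevant.

**Approach 1: inequalities for U-processes.** Arcones and Giné [2], Major [12], Chen and Kato [3], and recently Minsker and Yao [14] bound suprema of U-statistics in terms of norms of the kernels and of their Hoeffding projections. These results are designed for Gaussian or Bernstein type behaviour. I know of none that identifies the value of $Z$ for small $\rho$.

**Approach 2: upper tails of a single polynomial.** Here the closest results are those of Giné, Latała and Zinn [7], Kim and Vu [11], Janson and Ruciński [10], and Warnke [16]. For edge counts with mean $m$ in certain random induced hypergraphs, Warnke obtained bounds of the form $\exp(-c\min\{m,m^{1/q}\log(e/p)\})$. Harel, Mousset and Samotij [8] found the sharp constant in the exponent for particular counts. Theorem 2 below has a similar two-term shape, but it is uniform over the class and has an asymptotically sharp constant in its clustering term. The first two steps of its proof adapt the degree induction of [10] and the sparsification of [16].

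## The definitions and the main result

**Definition of a $(D,L)$-class.** A class of functions is a *$(D,L)$-class* if, for every probability measure $\nu$ on its domain and every $0<\varepsilon\le1$, it contains an $\varepsilon$-net in $L_1(\nu)$ with at most $D\varepsilon^{-L}$ elements. These are Major's classes with polynomially increasing covering numbers.

Throughout, $D,L\ge1$, $0<\rho\le1$ and $\ell=\lfloor L\rfloor$. A *model* is a space $(X,\mathcal X,\mu)$ with a class $\mathcal F$ as above which is a $(D,L)$-class on $X^k$. For given $k,n,\rho,D,L$, let $Q(u)$ be the supremum of $P(Z\ge u)$ over all models.

**Definition of the Frankl–Pach numbers.** Sets $I_1,\dots,I_s$ are *disjointly representable* if each contains an element, called its representative, which lies in none of the others. Let $F_k(s)$ be the largest size of a family of $k$-element sets with no $s+1$ disjointly representable members.

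**Main theorem.** *(a) For every integer $s\ge L$ and every $0<\tau\le1$,*

$$Q\big(F_k(s-1)+\tau\big)\le 2D\rho^{-L}\left(\frac{33\,n^{2k}\rho}{\tau}\right)^{s}.$$

*(b) There is a number $D_0=D_0(k,\ell)$ such that $Q(F_k(\ell))=1$ for every $\rho$, provided that $D\ge D_0$ and $n\ge kF_k(\ell)$.*

*Consequently, for such $D$ and $n$,*

$$\lim_{\rho\to0}Q(u)=\begin{cases}1&\text{if } u\le F_k(\ell),\\ 0&\text{if } u>F_k(\ell).\end{cases}$$

The numbers $F_k(\ell)$ were introduced in [6]. It is known that

$$F_2(\ell)=\left\lfloor\frac{\ell(\ell+2)}2\right\rfloor,\qquad F_k(2)=\left\lfloor\frac{(k+2)^2}4\right\rfloor .$$

See [6]; the first formula also follows from Vizing's theorem on domination numbers [15]. Frankl and Pach conjectured that $F_k(\ell)$ is always the Turán number $\mathrm{ex}(k+\ell,K^{(\ell)}_{\ell+1})$. Our proofs use only

$$\binom{\ell+k-1}{k}\le F_k(\ell)<\binom{\ell+k}{k}. \tag{2}$$

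The lower bound is given by all $k$-subsets of an $(\ell+k-1)$-set. The upper bound is that of [6], made strict as follows.

Let $I_1,\dots,I_m$ be distinct $k$-sets, no $\ell+1$ of which are disjointly representable, and put $I_{m+1}=\emptyset$. For $j\le m+1$ let $B_j$ be a minimal set which avoids $I_j$ and meets every $I_i$ with $i<j$. By minimality, each point of $B_j$ is the only point of $B_j$ in some $I_i$, so $|B_j|\le\ell$. The skew Bollobás inequality [5] says that there are at most $\binom{k+\ell}k$ pairs $(I_j,B_j)$ with $|I_j|\le k$, $|B_j|\le\ell$, $I_j\cap B_j=\emptyset$, and $I_i\cap B_j\neq\emptyset$ for $i<j$. Hence $m+1\le\binom{k+\ell}k$.

## An example showing where these numbers come from

Take $k=L=2$ and the uniform distribution on a very large finite set. The direct analogue of Major's example consists of the indicators of $A\times A$ with $|A|\le2$. With probability close to one it gives $Z=1$.

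Now take the indicators of the edge sets of all four-cycles. This class gives $Z=4$, although it too has exponent 2. Indeed, the trace of a four-cycle on a given set of $M$ pairs is determined, up to a bounded number of possibilities, by at most two of its edges. So there are $O(M^2)$ traces.

The Main theorem says that no class with $L<3$ can exceed the value 4 in the limit $\rho\to0$, whether its kernels are indicators or not.

## The tail estimate for all values of ρ

**Theorem 2.** *For $k\ge2$ and $0<\varepsilon<1$ there is a number $C=C(k,\varepsilon)$ with the following property. If $u\ge C(1+n^k\rho)$ and $\sigma=(k!\,u)^{1/k}$, then*

$$Q(u)\le D\left(\frac L\rho\right)^{L}\left(\frac{n\rho}{\sigma}\right)^{(1-\varepsilon)\sigma}+D\left(\frac L{\rho^2}\right)^{L}\left(\frac{Cn^k\rho}{u}\right)^{u/C}. \tag{3}$$

The first term corresponds to a cluster of $\sigma$ sample points, and the second to many unrelated $k$-tuples. The next theorem supplies lower bounds for every real $L\ge1$.

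**Theorem 3.** *Let $s\ge L$ be an integer and $v=s+k-1$. There is a number $C=C(k,s,L)$ such that, if $D\ge C$, $n\ge v$ and $\rho\le\min(1/C,1/n)$, then*

$$Q\left(\binom vk\right)\ge\left(1+\frac Cn+\frac C{n^v\rho^{s-L}}\right)^{-1}.$$

**Corollary 1 (the tail exponent).** *Fix $k$, $L$, an integer $s>L$, $n\ge s+k$, and a sufficiently large $D$. For fixed $u$ with $F_k(s-1)<u\le\binom{s+k-1}k$,*

$$Q(u)\asymp\rho^{s-L}\qquad\text{as }\rho\to0.$$

*For fixed $u$ with $\binom{s+k-1}k<u\le F_k(s)$, the order of $Q(u)$ lies between $\rho^{s+1-L}$ and $\rho^{s-L}$.*

By (2), the first range is never empty. In the second range I have not determined the exact exponent.

**Corollary 2 (polynomially small $\rho$).** *Let $\rho=n^{-\beta}$ with $\beta>k$. Let $\kappa(L,\beta)$ be the infimum of those $u$ for which $Q(u)\to0$ as $n\to\infty$ for every fixed $D$.*

*(a) If $\beta>\frac{2k(\ell+1)}{\ell+1-L}$, then $\kappa(L,\beta)=F_k(\ell)$. If $\beta\le\frac{\ell+k}{\ell+1-L}$, then $\kappa(L,\beta)>F_k(\ell)$.*

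*(b) For fixed $k$ and $\beta$,*

$$\kappa(L,\beta)\sim\frac1{k!}\left(\frac{\beta L}{\beta-1}\right)^k\qquad\text{as }L\to\infty.$$

**Corollary 3 (no relation between $n$ and $\rho$).** *Let $\rho\le\rho_0(k)$, where $\rho_0(k)>0$ is sufficiently small. Assume that $L\le\min(n,1/\rho)$ and $(30k)^L\le D\le\rho^{-L}$. Then, up to factors depending only on $k$,*

$$\inf\{u:Q(u)\le\tfrac12\}\asymp n^k\rho+L^k+\frac{L\log(1/\rho)}{\log(e+y)},\qquad y=\frac{L\log(1/\rho)}{n^k\rho}.$$

## The role of the smallness condition

For $1\le r\le k$ we may replace (1) by

$$\int f(x_1,\dots,x_k)\,\mu(dx_r)\cdots\mu(dx_k)\le\rho\qquad\text{for all } f\in\mathcal F\text{ and } x_1,\dots,x_{r-1}. \tag{4}$$

Let $Q_r$ be the corresponding worst-case tail. The case $r=k$ is (1), while $r=1$ requires only a small $L_1$-norm.

Consider families $\mathcal H$ of subsets of $[n]$, with sizes between $r$ and $k$, which have no $\ell+1$ disjointly representable members. Let $T_r$ be the maximum, over such families, of the number of $k$-subsets of $[n]$ containing a member of $\mathcal H$.

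**Theorem 4.** *(a) There are $c,C>0$, depending only on $n,k,L$, such that $Q_r(T_r+n^k\rho^c)\le CD\rho^c$.*

*(b) If $D\ge D_0(k,\ell)$, then $Q_r(T_r)=1$ for every $\rho$.*

A minimal set meeting all members of such an $\mathcal H$ has at most $\ell$ points. Hence $T_1=\binom nk-\binom{n-\ell}k$ for $n\ge\ell$, attained by $\ell$ singletons. In general $\mathcal H$ has at most $F_j(\ell)$ members of size $j$, and inclusion–exclusion gives $T_r\sim F_r(\ell)\binom n{k-r}$ as $n\to\infty$. So (1) is the only condition on this scale under which the concentration point is bounded in $n$.

## The proof of the Main theorem and of Theorem 4

We start with a one-variable lemma. Its proof is the Vapnik–Červonenkis double sampling argument with a large second sample, as in Devroye [4].

**Lemma 1.** *Let $\mathcal G$ be a countable $(D,L)$-class of functions $g:[s]\times X\to[0,1]$. Let $\mathcal G_\rho$ consist of those $g\in\mathcal G$ with $\int g(i,x)\mu(dx)\le\rho$ for all $i$. Then, for $0<\eta\le1$,*

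$$P\Big(\min_i g(i,\xi_i)\ge\eta\text{ for some }g\in\mathcal G_\rho\Big)\le2D(s/\rho)^L(12\rho/\eta)^s, \tag{5}$$

$$E\sup_{g\in\mathcal G_\rho}\prod_i g(i,\xi_i)\le2D(4s/\rho^2)^L(5\rho)^s. \tag{6}$$

*Proof.* By monotone convergence it suffices to let $g$ range over a finite subclass of $\mathcal G_\rho$. Nets will still be taken from $\mathcal G$.

Take independent $\mu$-distributed variables $\xi_{ij}$, $i\le s$, $j\le N$. For $J\in[N]^s$ let $g_J$ be the first function in the subclass that maximizes $\min_i g(i,\xi_{iJ_i})$ in the proof of (5), or $\prod_i g(i,\xi_{iJ_i})$ in the proof of (6). Given the variables $\xi_{iJ_i}$, the event

$$B_J=\Big\{\sum_i\sum_{j\ne J_i}g_J(i,\xi_{ij})\le2s(N-1)\rho\Big\}$$

has probability at least $1/2$, by Markov's inequality. Let $\nu$ be the empirical measure of the $sN$ points $(i,\xi_{ij})$.

For (5) we may assume $\eta>12\rho$. Take $N=\lceil\eta/(4\rho)\rceil\le\eta/(3\rho)$ and an $\eta/(2sN)$-net in $L_1(\nu)$ with at most $D(s/\rho)^L$ elements. Call $J$ good if $B_J$ holds and $\min_i g_J(i,\xi_{iJ_i})\ge\eta$.

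Suppose that the net element $h$ approximates $g_J$ for a good $J$. Then $h\ge\eta/2$ at the $s$ points selected by $J$, and the sum of $h$ over the other points is at most $(s+1)\eta/2$. So $h(i,\xi_{ij})\ge\eta/2$ for at most $3s$ pairs $(i,j)$. By the arithmetic–geometric mean inequality, $h$ serves at most $3^s$ good indices $J$. Thus there are at most $3^sD(s/\rho)^L$ good indices. Their expected number is at least $N^s/2$ times the probability in (5), which proves (5).

For (6) take $N=\lceil1/\rho\rceil\le2/\rho$ and a $1/(sN^2)$-net. If $B_J$ holds and $h$ approximates $g_J$, then $h+1/N$ dominates $g_J$ at all $sN$ points, and its sum over them is at most $3s+1+s\le5s$. Hence the indices served by $h$ contribute at most $5^s$ to $\sum_J1_{B_J}\prod_i g_J(i,\xi_{iJ_i})$. This sum is therefore at most $5^sD(sN^2)^L$. Taking expectations gives (6). ∎

**Lemma 2.** *Let $I_1,\dots,I_s$ be disjointly representable $k$-subsets of $[n]$. In every model, the probability that $\min_i f(\xi_{I_i})\ge\eta$ for some $f\in\mathcal F$ satisfies the bound (5), and $E\sup_f\prod_i f(\xi_{I_i})$ satisfies the bound (6).*

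*Proof.* Let $t_i$ be the representative of $I_i$, and condition on all variables other than $\xi_{t_1},\dots,\xi_{t_s}$. This fixes the functions $g_f(i,x)=f(x,\xi_{I_i\setminus\{t_i\}})$. They form a $(D,L)$-class, because a probability measure on $[s]\times X$ can be pushed forward to $X^k$. Their integrals are at most $\rho$ by (1), so Lemma 1 applies. ∎

*Proof of part (a) of the Main theorem.* Put $\eta=\tau n^{-k}$. If $Z\ge F_k(s-1)+\tau$, then for some $f$ more than $F_k(s-1)$ sets $I$ satisfy $f(\xi_I)\ge\eta$. Some $s$ of them are disjointly representable. There are at most $n^{ks}/s!$ choices for these sets. Apply Lemma 2 to each choice, and use $s^L\le s^s\le e^ss!$ and $12e<33$. ∎

*Proof of Theorem 4(a).* We may assume $\rho<1$. Put $s=\ell+1$, $a=(s+1)/(s-L)$, $m=2^n+1$, and $\eta_j=\rho^{a^{j-m}}$ for $0\le j\le m$. Then $\eta_{j+1}=\eta_j^a$ and $\eta_m=\rho$. For $I\subset[n]$ with $|I|\le k$ write

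$$f_I=\int f(\xi_I,z)\,\mu^{k-|I|}(dz).$$

Fix $j<m$ and disjointly representable sets $I_1,\dots,I_s$ of size at most $k$, with representatives $t_i$. Consider the event that some $f$ satisfies

$$f_{I_i}>\eta_j\quad\text{and}\quad f_{I_i\setminus\{t_i\}}\le\eta_{j+1}\qquad\text{for all }i. \tag{7}$$

Condition as in Lemma 2, and put $g_f(i,x)=\int f(x,\xi_{I_i\setminus\{t_i\}},z)\,\mu^{k-|I_i|}(dz)$. These functions form a $(D,L)$-class, since integration contracts $L_1$-distances. The integral of $g_f(i,\cdot)$ is $f_{I_i\setminus\{t_i\}}$. By (5), the event (7) has probability at most

$$2Ds^L12^s\eta_{j+1}^{s-L}\eta_j^{-s}=2Ds^L12^s\eta_j.$$

So outside an event of probability at most $CD\eta_0$, none of the events (7) occurs.

On this remaining event take any $f$. There are fewer than $m$ numbers $f_I$, so they miss some interval $(\eta_{j+1},\eta_j]$. Let $\mathcal H$ be the family of inclusion-minimal sets $I$ with $f_I>\eta_j$. Its members have at least $r$ elements, by (4). No $s$ of them are disjointly representable, since otherwise (7) would hold. Hence at most $T_r$ of the terms $f(\xi_I)$, $|I|=k$, exceed $\eta_0$. Thus $Z\le T_r+\binom nk\eta_0$, and we may take $c=a^{-m}$. ∎

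For the lower bounds let $X$ be finite. Given a family $\mathcal A$ of subsets of $X$, put $f_{\mathcal A}(x_1,\dots,x_k)=1$ if $\{x_1,\dots,x_k\}$ contains a member of $\mathcal A$, and $0$ otherwise.

**Lemma 3.** *Let $\Phi$ be a collection of families with at most $a$ members each, where $a\ge1$. Suppose that for every family $\mathcal B$ of $M\ge1$ sets there are at most $bM^L$ different traces $\mathcal A\cap\mathcal B$, $\mathcal A\in\Phi$. Then $\{f_{\mathcal A}:\mathcal A\in\Phi\}$ is a $\big(b(2^{k+1}a)^L,L\big)$-class.*

*Proof.* Given $\nu$ and $\varepsilon$, let $\mathcal B$ consist of the sets $B$ with $\nu\{x:B\subset\{x_1,\dots,x_k\}\}>\varepsilon/(2a)$. There are at most $2^{k+1}a/\varepsilon$ of them. If two families have the same trace on $\mathcal B$, then their kernels differ on a set of $\nu$-measure at most $\varepsilon$. ∎

*Proof of Theorem 4(b) and of part (b) of the Main theorem.* Let $\mathcal H$ attain $T_r$. Then $|\mathcal H|\le a:=\sum_{j=1}^kF_j(\ell)$. Take the kernels $f_{\phi(\mathcal H)}$ for all injections $\phi:[n]\to X$, with $\mu$ uniform. We count traces by means of covers, as in Alon's count of subgraphs [1].

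A trace on $\mathcal B$ has the form $\phi(\mathcal H')$ with $\mathcal H'\subset\mathcal H$. A minimal subfamily of $\mathcal H'$ with the same union is disjointly representable, so it has at most $\ell$ members. The trace is determined by the restrictions of $\phi$ to these members, and each restriction can be chosen in at most $k!M$ ways. So there are at most $2^a(k!M)^\ell$ traces, and Lemma 3 gives a $(D_0,\ell)$-class.

The integrals in (4) are at most $kn/|X|$. If the sample points are distinct, then the choice $\phi(i)=\xi_i$ gives $Z\ge T_r$. Letting $|X|\to\infty$ proves Theorem 4(b). Finally, $T_k=F_k(\ell)$ when $n\ge kF_k(\ell)$. ∎

## The proof of Theorem 2

The aim is to show that almost the whole sum comes from the $k$-subsets of one set of at most $(1-\varepsilon/3)\sigma$ indices.

Denote the two terms in (3) by $R_1$ and $R_2$. We first choose $\delta=1/m$, with $m$ a large integer depending on $k$ and $\varepsilon$, and then choose $C$ large. The symbols $c_k,C_k$ denote positive constants depending only on $k$.

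We may assume $u\le\binom nk$. Then $\sigma\le n$ and $\rho\le1/C$. So, by taking $C$ large, we make $\sigma$ as large and $\theta=\rho^{1/(2k)}$ as small as we wish. From $\sigma^k\ge n^k\rho$ we get

$$n\le\sigma\theta^{-2},\qquad n^j\rho\le\theta^2\sigma^j\quad(1\le j<k). \tag{8}$$

Since $R_1\ge D(L/\rho)^L\rho^\sigma$, we may also assume $\sigma\ge L$. With $A=D(L/\rho^2)^L$ we then have $A\rho^{3\sigma}\le R_1/4$. Since $s^L\le L^Le^s$, the bounds (5) and (6) are at most

$$D(L/\rho)^L(66\rho/\eta)^s\qquad\text{and, if } s\ge L,\qquad A(110\rho)^s, \tag{9}$$

respectively.

A *weighting* of $f$ is any function $w$ on the $k$-subsets of $[n]$ with $0\le w(I)\le f(\xi_I)$. Put

$$d_w(K)=\sum_{I\supset K}w(I),\qquad d^+_w(K)=\max_{i\notin K}d_w(K\cup\{i\}).$$

A *$p$-sunflower with core $K$*, where $|K|<k$, is a sequence of $k$-sets $I_1,\dots,I_p\supset K$ with pairwise disjoint differences $I_i\setminus K$. Choosing the sets one after another shows that

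$$\sum_{p\text{-sunflowers with core }K}\ \prod_{i=1}^p w(I_i)\ \ge\ \big(d_w(K)-k(p-1)d_w^+(K)\big)_+^p. \tag{10}$$

**Step 1: nonempty cores.** Put $t=\lceil12k\sigma\rceil$ and $p_0=12k+\lceil\theta\sigma\rceil\le\sigma$. Let $p\in\{p_0,t\}$ and $h=\lceil t/p\rceil$. Give a $p$-sunflower with nonempty core $K$ the value

$$\prod_{i=1}^p\frac{f(\xi_{I_i})}{\theta\sigma^{k-|K|}}.$$

Let $\Sigma_p(f)$ be the sum, over all sequences of $h$ vertex-disjoint such sunflowers, of the product of their values.

The $hp\ge t$ sets in such a sequence are disjointly representable. Also $n\le p\theta^{-3}$ and $p\ge12k$, so $n^k\le2^{kp}\theta^{-p/4}$. There are at most $n^k$ possible cores. Lemma 2, (8) and (9) now give

$$E\sup_f\Sigma_p(f)\le A\big(n^k(110\theta)^p\big)^h\le A\theta^{t/2}\le A\rho^{3\sigma}.$$

After discarding an event of probability at most $R_1/2$, we have $\Sigma_p(f)<1$ for all $f$ and both values of $p$.

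It follows that there is a set $Y=Y(f,p)$ with $|Y|\le(h-1)kp\le kt$ such that the $p$-sunflowers avoiding $Y$ have total value less than 1. Otherwise, summing over the $h$ sunflowers one after another would give $\Sigma_p(f)\ge1$. By (10), every weighting that vanishes on the sets meeting $Y$ satisfies

$$d_w(K)\le\theta\sigma^{k-|K|}+kp\,d_w^+(K),\qquad1\le|K|<k. \tag{11}$$

For $p=t$ the set $Y$ is empty, so (11) holds for all weightings.

From now on let $Y=Y(f,p_0)$. Iterate (11) with $p=p_0$, starting from $w\le1$. This shows that weightings which vanish on the sets meeting $Y$ satisfy

$$d_w^+(\emptyset)\le\Delta:=C_k(1+\theta\sigma^{k-1}).$$

**Step 2: the empty core.** Put $q=\lceil\delta u/(k\Delta)\rceil$. Then $q\ge c_k\delta\min(u,\sigma/\theta)\ge\sigma$. Consider the sum of $\prod_i f(\xi_{I_i})$ over all $q$-sunflowers with empty core. By Lemma 2 and (9), it is at most $(\delta u)^q$ for all $f$, outside an event of probability at most $Ax^q$, where

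$$x=\frac{110\,n^k\rho}{\delta u}\le\min\left(\frac1e,\frac{Cn^k\rho}u\right).$$

If $u\le\sigma/\theta$, then $q\ge u/C$, and $Ax^q\le R_2$. Otherwise $q\ge3\sigma\log(1/\rho)$, and $Ax^q\le R_1/4$. We discard this event too.

By (10), in any weighting the sets avoiding $Y$ have total weight at most $\delta u+k(q-1)\Delta\le2\delta u\le\delta\sigma^k$. The sets meeting $Y$ have total weight at most $kt\,d_w^+(\emptyset)$. Together with (11) for $p=t$, and $\theta\le\delta$, this gives

$$d_w(K)\le\delta\sigma^{k-|K|}+kt\,d_w^+(K),\qquad0\le|K|<k,$$

for every weighting of every $f$. Since $t\le13k\sigma$, iteration yields the following implication for $|K|\le j\le k$:

$$d_w(K')\le\delta\sigma^{k-j}\text{ for all $j$-sets }K'\supset K\quad\Longrightarrow\quad d_w(K)\le C_k\delta\sigma^{k-|K|}. \tag{12}$$

**Step 3: unions of neighbourhoods.** For $|K|=k-1$ put $N_f(K)=\{i\notin K:f(\xi_{K\cup\{i\}})\ge\delta\}$. Let $s=\lceil(1-\varepsilon/2)\sigma\rceil\le\sigma$.

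Suppose that for some $f$ and some $K_1,\dots,K_m$, the union of the sets $N_f(K_j)$ contains $s$ points outside $\bigcup_jK_j$. Join each of these points to a set $K_j$ in whose neighbourhood it lies. This gives $s$ disjointly representable $k$-sets on which $f\ge\delta$. By Lemma 2, (8) and (9), the probability of this event is at most

$$n^{km}\binom ns m^s\,D(L/\rho)^L(66m\rho)^s\le R_1\,(\sigma\theta^{-2})^{km}(360m^2)^\sigma\theta^{\varepsilon\sigma}\le R_1/4 .$$

After we discard it, every union of $m$ neighbourhoods has at most $s+km\le(1-\varepsilon/3)\sigma$ points. The total discarded probability is at most $R_1+R_2$.

**Step 4: the cluster.** Fix $f$. Choose $m$ neighbourhoods successively, each adding as many new points as possible, and let $W$ be their union. Then

$$|W|\le(1-\varepsilon/3)\sigma,\qquad |N_f(K)\setminus W|\le|W|/m\le\delta\sigma\quad\text{for all }K.$$

We split the $k$-sets $I$ into three groups.

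- The sets $I\subset W$ contribute at most $|W|^k/k!\le(1-\varepsilon/3)u$.
- The remaining sets with $f(\xi_I)<\delta$ contribute at most $C_k\delta\sigma^k$, by (12) with $j=k$.
- For the other sets, fix $K\subset W$ with $|K|<k$. Let $w(I)=f(\xi_I)$ if $I\cap W=K$ and $f(\xi_I)\ge\delta$, and $w(I)=0$ otherwise. Every $(k-1)$-set $K'\supset K$ has $d_w(K')\le|N_f(K')\setminus W|\le\delta\sigma$. So (12) gives $d_w(K)\le C_k\delta\sigma^{k-|K|}$. The sum over all $K$ is at most $kC_k\delta\sigma^k$.

Therefore $Z\le(1-\varepsilon/3)u+(k+1)!\,C_k\delta u<u$, provided that $\delta$ was chosen small enough. ∎

## The proof of Theorem 3

Constants in this section depend only on $k,s,L$. Take a prime $q$ with $1/\rho\le q\le2/\rho$. Let $\mu$ be uniform on $X=[v]\times\mathbb F_q$. For $\phi\in\mathbb F_q^v$ let $\mathcal A_\phi$ be the family of all $k$-subsets of the graph of $\phi$. The graph has measure $1/q$, so $f_{\mathcal A_\phi}$ satisfies (1).

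Put $d=L+k-1$. We claim that for a suitable constant $b$ and all large $q$ there is a set $\mathcal C\subset\mathbb F_q^v$ with the following properties.

1. $|\mathcal C|\ge q^d/2$.
2. For $I\subset[v]$, every $\psi\in\mathbb F_q^I$ has at most $bq^{(d-|I|)_+}$ extensions in $\mathcal C$.
3. The families $\mathcal A_\phi$, $\phi\in\mathcal C$, have at most $2^vbM^L$ traces on any family $\mathcal B$ of $M\ge1$ sets.

For property 3 we may assume that all members of $\mathcal B$ are $k$-subsets of graphs. A nonempty trace is determined by its union, which is the graph of some $\psi=\phi|_I$ with $|I|=k-1+j$, $j\ge1$.

Call $\psi\in\mathbb F_q^I$ a *candidate* if its graph is a union of members of $\mathcal B$. One member fixes $k$ coordinates, and every other coordinate has at most $M'=\min(M,q)$ possible values. So there are at most $M(M')^{j-1}$ candidates. It suffices to show that, for each $I$, at most $bM^L$ candidates extend to an element of $\mathcal C$. This is automatic if $j\le L$, so let $j>L$.

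If $L$ is an integer, let $\mathcal C$ consist of the values at $1,\dots,v$ of the polynomials of degree less than $d$. Any $d$ coordinates determine an element of $\mathcal C$. This gives properties 1 and 2. It also gives property 3, since one member of $\mathcal B$ and $L-1$ further coordinates determine $\phi$.

If $L$ is not an integer, then $L>1$. Put $\alpha=\lceil L\rceil-L$, and include each $\phi$ in $\mathcal C$ independently with probability $q^{d-v}$. We use the bound $P(S\ge x)\le(eES/x)^x$ for sums $S$ of independent indicators.

Property 1 holds with probability tending to one, by Chebyshev's inequality. In property 2 the expected number of extensions is either a positive power of $q$ or at most $q^{-\alpha}$. There are at most $(2q)^v$ pairs $(I,\psi)$, so for large $b$ property 2 also holds with probability tending to one.

For fixed $\mathcal B$ and $I$, different candidates extend independently, each with probability at most $q^{L-j}$. The expected number that extend is at most $M^L(M'/q)^\alpha$. So the probability that more than $bM^L$ extend is at most

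$$\big(e(M'/q)^\alpha/b\big)^{bM^L}\le q^{-3kM}.$$

Here the last inequality holds for $M\le\sqrt q$ if $b\ge\max(e^2,6k/\alpha)$. For $M>\sqrt q$ it holds because $M^{L-1}\ge3k\log q$ for large $q$. There are at most $q^{2kM}$ families $\mathcal B$ of size $M$, so a union bound over $M$, $\mathcal B$ and $I$ proves the claim.

By Lemma 3, the kernels $f_{\mathcal A_\phi}$, $\phi\in\mathcal C$, form a model. Let $S$ count the sequences $(i_1,\dots,i_v)$ of distinct indices for which some $\phi\in\mathcal C$ satisfies $\xi_{i_a}=(a,\phi_a)$ for all $a$. If $S>0$, then $Z\ge\binom vk$. With $\lambda=n^v\rho^{s-L}$, property 1 gives $ES\ge c\lambda$.

Two counted sequences can share indices only in the same positions. Condition on the sample points of one counted sequence. By property 2, the expected number of counted sequences sharing with it exactly the positions $I\ne\emptyset$ is at most

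$$b\,(n/q)^{v-|I|}q^{(d-|I|)_+}\le b\,(1+\lambda/n),$$

where we used $n\le q$. Sequences with disjoint indices are independent. Hence $ES^2\le(ES)^2+2^vb(1+\lambda/n)ES$. The inequality $P(S>0)\ge(ES)^2/ES^2$ completes the proof. ∎

## The proof of the corollaries

*Corollary 1.* The upper bounds follow from part (a) of the Main theorem. The lower bounds follow from Theorem 3, applied with $s$ and with $s+1$, together with (2). ∎

*Corollary 2.* Part (a) follows from the Main theorem, Theorem 3 and (2), with $s=\ell+1$.

For (b), fix $0<\varepsilon<1/2$ and apply Theorem 2 with $\sigma=(1+3\varepsilon)\beta L/(\beta-1)$ and $u=\sigma^k/k!$. Up to factors independent of $n$, the two terms in (3) are $n^{\beta L-(\beta-1)(1-\varepsilon)\sigma}$ and $n^{2\beta L-(\beta-k)u/C}$. For large $L$ both tend to zero, since $k\ge2$.

Conversely, apply Theorem 3 with $s=\lfloor\beta L/(\beta-1)\rfloor$, which is at least $L$ for large $L$. Then $n^v\rho^{s-L}\ge n^{k-1}$, so $\kappa(L,\beta)\ge\binom{s+k-1}k$. ∎

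*Corollary 3.* For the upper bound apply Theorem 2 with $\varepsilon=1/2$, taking for $u$ the asserted expression multiplied by a large constant $B=B(k)$. We may assume $u\le\binom nk$. We have $\sigma\ge B^{1/k}L$ and $u/(Cn^k\rho)\ge\sqrt{e+y}$. By (8), the two terms in (3) are at most $\rho^{\sigma/(2k)-3L}$ and $\rho^{BL/(2C)-4L}$. Their sum is below $1/2$ for large $B$.

For the lower bound we use Haussler's theorem [9]: indicators of a class of sets of VC-dimension at most $\ell$ have $L_1$-covering numbers at most $e(\ell+1)(2e/\varepsilon)^\ell\le(30/\varepsilon)^\ell$.

The constant kernel $\rho$ gives $Z=\binom nk\rho$. The indicators of $A^k$, $|A|\le\ell$, on a large finite set with the uniform distribution form a $((30k)^\ell,\ell)$-class, and they give $Z\ge\binom\ell k$.

For the third term, colour the $k$-subsets of a large finite set $X$ independently and uniformly with $N=\lceil2\ell/\rho\rceil$ colours. Let $\mu$ be uniform. For each set of at most $\ell$ colours, take the indicator that $x_1,\dots,x_k$ are distinct and their set has one of these colours. This class has VC-dimension at most $\ell$. As $|X|\to\infty$, with probability tending to one condition (1) holds and the sample points are distinct.

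Given distinct sample points, the $R=\binom nk$ sampled sets have independent colours, and $Z$ is the sum of the $\ell$ largest colour counts. In particular $Z\ge1$. Together with the previous examples, this accounts for the terms $n^k\rho$ and $L^k$.

Put $b=\lfloor c\log(1/\rho)/\log(e+y)\rfloor$ with a small $c=c(k)<1/2$. If $b\le R/N$, then the third term is at most $(L+n^k\rho)/c$, and we are done. So let $b>R/N$. We also have $b\le R$. Otherwise $\log(1/\rho)>R$, which gives $y\ge k^{-k}/\rho\ge\rho^{-1/2}$ and hence $b=0$.

Split the $R$ sets into $b$ groups of size at least $R/(2b)$. A given colour occurs in every group with probability at least

$$\left(\frac R{4bN}\right)^b\ge(12k^ky)^{-b}\ge\sqrt\rho .$$

So the number of colours occurring at least $b$ times has mean at least $2\ell/\sqrt\rho$. Its variance is at most its mean, because multinomial counts are negatively associated. By Chebyshev's inequality, $Z\ge\ell b$ with probability at least $0.9$. Hence some fixed colouring yields a model with $P(Z\ge\ell b)>1/2$. The third term is at most $4\ell b/c$, which completes the proof. ∎
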